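# One-step exactness of the alternating algorithm for longitudinal single-index models with normal covariates, and its failure under a working correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-index models for longitudinal data are commonly fitted by alternating between a fit of the link and a linearized update of the index. We ask where one such iteration takes a poor starting value. Suppose that the covariates are normal, that the link is fitted by polynomials or without restriction, and that either the working correlation is the identity or the covariance of the covariates is separable. Then a single population iteration returns the true direction exactly, from every start at which the fitted link is not constant. Among covariate distributions with a density and all moments, only the normal has this property. For a class of normal designs that includes mixtures of baseline and time-varying covariates, we prove a dichotomy. Either one iteration is always exact, or the working correlation creates, for some true direction and some quadratic link, a wrong direction that attracts the algorithm. In the exact case, under sparsity and moment conditions, marginal screening followed by two penalized iterations attains the sparse regression rate in ultra high dimension. Consistent selection and asymptotic normality follow under further conditions.

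**KEYWORDS**
Gauss–Newton iteration, generalized estimating equations, global convergence, multiple roots, single-index model, working correlation

## 1 | INTRODUCTION

Longitudinal studies in genomics and public health often record far more covariates than subjects. For such data, Green et al. (2021) studied the model

$$E(\mathbf Y_i\mid \mathbf X_i)=h(\mathbf X_i\delta_0),\qquad i=1,\dots,n, \tag{1}$$

where $h$ is unknown and $\delta_0$ is sparse, and used it to relate yeast gene expression to transcription factors. Their algorithm fits $h$ at the current direction, linearizes the fitted curve, and updates the direction by a penalized linear generalized estimating equation (GEE). They report convergence in about ten iterations in a simulation with normal covariates. Their theory shows that a good approximate root exists, but does not say whether the algorithm finds it.

We ask where one iteration takes a start that is far from $\delta_0$, and whether the answer depends on the working correlation. One might expect slow, local convergence, because the curve fitted at a wrong direction is a flattened version of $h$. One might also expect the working correlation to affect only efficiency. Both expectations can be wrong.

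For normal covariates, the flattening of the curve lengthens the next step by exactly the right amount. Under working independence, or under any working correlation if the covariates have a separable covariance, one population iteration lands on $\delta_0$ (Theorem 1). This holds for every link and every start at which the fitted curve is not constant, provided that the curve is fitted by polynomials or without restriction. Among distributions with a density and all moments, the property characterizes the normal (Theorem 2).

When normal covariates differ in how strongly they persist over time, a positive working correlation can change the outcome. Theorem 3 gives the exact boundary within a class of such designs. In the example of Section 5, the true index is $X_1+X_2$ and the link is convex. From an open set of starts, the algorithm converges to $X_1-X_2$ with a concave link.

Exactness also has consequences in finite samples. Suppose that $s$ of the $p$ covariates are active and that the first nonzero nonconstant Hermite coefficient of $h$ has order $k$, at most the fitted degree. In the setting of Theorem 1, with moment and dimension conditions, screening and two penalized iterations reach the rate $\{s\log(p\vee n)/n\}^{1/2}$ once $n\gg s^{\max(k,2)}\log(p\vee n)$ (Theorem 4). The procedure does not use $h$, $k$, or the covariance of the covariates.

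The alternating scheme goes back at least to Carroll et al. (1997). Ruhe and Wedin (1980) analyze the local convergence of such schemes, and Xia (2006) studies related kernel iterations near the truth. Brillinger (1983) and Li and Duan (1989) showed that linear regression recovers the index direction under normality when $k=1$. Theorem 1 rests on the same Gaussian identity (Stein, 1981), applied conditionally on the current index. For a single Hermite polynomial, it reduces to the familiar fact that one power iteration recovers a rank-one tensor (see Anandkumar et al., 2014). For independent normal observations, Dudeja and Hsu (2018) give Hermite-based algorithms, and Bietti et al. (2022, 2023) analyze gradient flows with a learned link. We are not aware of earlier work showing that the standard iteration is exact for a general link.

For sparse indices, Eftekhari et al. (2021) develop inference when $k=1$. Chen et al. (2025) treat general links with isotropic normal covariates, using a specially designed gradient method. Their sample size is $s^{k^*}$ up to logarithms, where the generative exponent $k^*$ is at most $k$, and they prove a matching statistical query lower bound. When $k=k^*\ge2$, Theorem 4 reaches this order with the standard iteration and an unknown covariance. Finally, Small et al. (2000) review multiple roots of estimating equations. Pepe and Anderson (1994) showed that a nondiagonal working correlation biases GEE when a response depends on covariates from other visits. In our setting that does not happen at $\delta_0$, but it can happen at wrong directions, and this produces the false roots.

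## 2 | MODEL

### 2.1 | Single-index models for longitudinal data and the alternating iteration

Subjects are independent and identically distributed, and each has $m$ visits. Dropping the subject index, write $\mathbf Y=(Y_1,\dots,Y_m)^{\mathrm T}$, and let $\mathbf X$ be the $m\times p$ matrix with rows $X_j^{\mathrm T}$, where $p\ge2$. Functions act on vectors componentwise. We assume (1) and $EY_j^2<\infty$. The errors may be arbitrarily dependent within a subject.

Let $W=R^{-1}$ be the inverse of a fixed positive definite working correlation matrix, and put $\|y\|_W^2=y^{\mathrm T}Wy$. Let $\mathcal P_K$ be the polynomials of degree at most $K$, that is, splines without interior knots. From a start $\delta$, the population iteration is as follows.

**Step 1.** Find $g\in\mathcal P_K$ minimizing $E\|\mathbf Y-g(\mathbf X\delta)\|_W^2$.

**Step 2.** Find $\theta=T(\delta)\in\mathbb R^p$ minimizing

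$$E\big\|\mathbf Y-g(\mathbf X\delta)-\operatorname{diag}\{g'(\mathbf X\delta)\}\,\mathbf X(\theta-\delta)\big\|_W^2, \tag{2}$$

and rescale it to obtain the next direction.

These are the two linear GEE fits described in Section 4.1 of Green et al. (2021), without the penalty. We update all $p$ coordinates before rescaling. Step 2 requires $g$ to be nonconstant. We write $K=\infty$ when Step 1 ranges over all square integrable functions.

We use the following assumptions.

**(A1)** The entries of $\mathbf X$ are jointly normal with mean zero, and every $X_j$ has the same nonsingular covariance $\Sigma$.

**(A2)** Either $W$ is diagonal, or $\operatorname{Cov}(X_j,X_l)=c_{jl}\Sigma$ for some scalars $c_{jl}$.

The first alternative in (A2) allows any dependence among visits. The second is separability, and it allows any working correlation.

The iteration is equivariant under rescaling of $\delta$ and under invertible linear changes of the covariates. We therefore normalize $\delta^{\mathrm T}\Sigma\delta=\delta_0^{\mathrm T}\Sigma\delta_0=1$. Then $a=\delta^{\mathrm T}\Sigma\delta_0$ is the correlation between the starting index and the true one.

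Expand $h=\sum_{r\ge0}h_rH_r$ in orthonormal Hermite polynomials, and put $h^{[K]}=\sum_{r\le K}h_rH_r$. Let $k$ be the smallest $r\ge1$ with $h_r\ne0$. This is the information exponent of Ben Arous et al. (2021).

### 2.2 | Large sample properties of one iteration

**Theorem 1 (Exactness).** *Assume (A1), (A2), and $k\le K\le\infty$. For every start with $0<|a|<1$, Step 1 returns $\sum_{r\le K}a^rh_rH_r$, and*

$$T(\delta)=\delta_0/a.$$

The link need not be monotone, smooth, or a member of $\mathcal P_K$, and $|a|$ may be arbitrarily small. If $a=0$ or $K<k$, the fitted curve is constant and Step 2 is undefined.

Theorem 1 extends to a partially linear term $\mathbf Z\beta_0$ when $\mathbf Z$ has mean zero, has a nonsingular Gram matrix, and is independent of $\mathbf X$. The columns of $\mathbf Z$ are then orthogonal to all other regressors, so one iteration returns both $\beta_0$ and $\delta_0/a$. For splines with interior knots, Lemma 1 in the Appendix expresses the departure from exactness in terms of the error of the fitted curve.

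Normality cannot be dropped.

**Theorem 2 (Characterization of normality).** *Let $m=1$, and let $X$ have a density, mean zero, and finite moments of all orders. Consider the links $h(u)=u$ and $h(u)=u^2$, all finite $K\ge2$, and all $\delta_0,\delta$ with $a\neq0$. Suppose that $T(\delta)$ is proportional to $\delta_0$ whenever the fitted curve is nonconstant. Then $X$ is normal.*

## 3 | GENERALIZED ESTIMATING EQUATIONS WITH A NONDIAGONAL WORKING CORRELATION

We now drop (A2) and consider the following designs.

**(A3)** There is a symmetric matrix $\Gamma$ such that $\operatorname{Cov}(X_j,X_l)=\Gamma$ whenever $j\ne l$ and $W_{jl}\ne0$. Moreover,

$$\omega:=-\sum_{j\ne l}W_{jl}\Big/\sum_jW_{jj}\ \ge 0 .$$

Positive definiteness of $W$ gives $\omega<1$. Assumption (A3) covers two common situations with working parameter $\rho\ge0$.

- The covariates follow a random intercept model and $R$ is exchangeable. Then $\omega=(m-1)\rho/\{1+(m-2)\rho\}$.
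- The covariates are stationary and time reversible and $R$ is AR(1). Then $\omega=2(m-1)\rho/\{m+(m-2)\rho^2\}$.

If some covariates are constant over time and others are not, $\Gamma$ is not a multiple of $\Sigma$.

Call $\delta_*$ a *false root* if it is not proportional to $\delta_0$, its fitted curve is nonconstant, and $T(\delta_*)=\delta_*$. A false root and its fitted curve solve the population GEE. Call the root *attracting* if the rescaled iterates converge to it geometrically from all starts in some neighborhood.

**Theorem 3 (Dichotomy).** *Assume (A1), (A3), and $2\le K<\infty$.*

*(i) If $\omega=0$ or $\Gamma$ is a multiple of $\Sigma$, the conclusion of Theorem 1 holds for every $\delta_0$ and every link with $k\le K$.*

*(ii) Otherwise, let $\delta_0$ be a sum of two eigenvectors of $\Sigma^{-1}\Gamma$ with different eigenvalues. There is a strictly convex quadratic link for which the iteration has an attracting false root with a strictly concave fitted curve. An attracting false root persists under small changes of $\delta_0$ and of $(h_1,\dots,h_K)$.*

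*(iii) Let $\omega>0$. If $\delta_0$ is an eigenvector of $\Sigma^{-1}\Gamma$, no link has a false root. For every other $\delta_0$, the link $h(u)=u^2$ has a false root that locally minimizes $\min_{g\in\mathcal P_K}E\|\mathbf Y-g(\mathbf X\delta)\|_W^2$.*

Thus failure occurs for every positive $\omega$, however small, once separability is lost. It can occur even when $R$ is the true error correlation, because the errors play no role in the population iteration.

More data do not remove the false root in part (ii). For fixed $p$, the sample iteration is a smooth function of $\delta$ and of finitely many sample moments. It therefore has an attracting false root near $\delta_*$ with probability tending to one.

## 4 | ALGORITHM

### 4.1 | A two-iteration algorithm

Let $\delta_0$ have support $S$, with $|S|=s$, and put $\ell=\log(p\vee n)$. A *penalized iteration* replaces expectations by averages over $n$ subjects and adds $\lambda\|\theta\|_1$ to one half of (2). We take

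$$\lambda=A_0\hat\gamma\sqrt{\ell/n},\qquad \hat\gamma^2=\frac1{nm}\sum_{i,j}\hat g'(X_{ij}^{\mathrm T}\delta)^2,$$

where $\hat g$ is the fitted curve and $A_0$ is a sufficiently large constant. This choice preserves scale equivariance. The start need not be sparse, because the population update $\delta_0/a$ is sparse.

Split the subjects into two groups. For simplicity, each group has $n$ subjects.

1. On the first group, perform Step 1 at each coordinate vector. Keep the coordinate with the smallest weighted residual sum of squares. This is nonparametric screening in the sense of Fan et al. (2011).
2. From that coordinate vector, perform one penalized iteration on the first group. Rescale the result to unit length and call it $\hat\delta^{(1)}$.
3. From $\hat\delta^{(1)}$, perform one penalized iteration on the second group, obtaining $\hat\theta$.
4. Solve the last problem again with penalty $\sum_\nu q_{\lambda'}(|\hat\theta_\nu|)|\theta_\nu|$, and rescale the solution to a unit vector $\hat\delta$.

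Here $q_{\lambda'}$ is the derivative of the SCAD penalty (Fan and Li, 2001). It equals $\lambda'$ on $[0,\lambda']$ and vanishes beyond $3.7\lambda'$. The last step is the local linear approximation of Zou and Li (2008) and Fan et al. (2014). All the optimization problems are convex.

### 4.2 | Tuning parameters and large sample properties

Let $\operatorname{dist}(\theta,\delta_0)$ be the Euclidean distance between the corresponding unit vectors, minimized over sign. We make two further assumptions.

**(A4)** The quantities $h,m,W,K$ are fixed, with $k\le K<\infty$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity. For fixed $A,C>0$, we have $(E|Y_j|^q)^{1/q}\le Cq^A$ for all $q\ge2$.

**(A5)** $s^2\ell=o(n)$ and $\ell\le n^{1/(2A+2K+1)}$.

When $W$ is diagonal, set $c_{jl}=1\{j=l\}$. Define

$$\kappa=\sum_{j,l}W_{jl}c_{jl}\,E\{h^{[K]\prime}(X_j^{\mathrm T}\delta_0)\,h^{[K]\prime}(X_l^{\mathrm T}\delta_0)\}.$$

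**Theorem 4.** *Assume (A1), (A2), (A4), and (A5). The following statements hold with probability tending to one, for a constant $C$.*

*(i) From any nonrandom start with $\ell/n=o(a^{2k})$, one penalized iteration returns a vector whose distance from $\delta_0$ is at most $C|a|^{1-k}\sqrt{s\ell/n}$.*

*(ii) If $s^k\ell=o(n)$, then*

$$\operatorname{dist}(\hat\delta^{(1)},\delta_0)\le C\sqrt{s^k\ell/n},\qquad \operatorname{dist}(\hat\theta,\delta_0)\le C\sqrt{s\ell/n}.$$

*(iii) If also $\sqrt{s\ell/n}\ll\lambda'\ll\min_{\nu\in S}|\delta_{0\nu}|$, then $\hat\delta$ has support $S$.*

*Suppose further that $s\ell=o(\sqrt n)$, and choose the sign so that $\hat\delta^{\mathrm T}\delta_0>0$. For any unit vector $v$ supported on $S$ and orthogonal to $\delta_0$,*

$$\sqrt n\,v^{\mathrm T}\hat\delta=\frac{1}{\kappa\|\delta_0\|\sqrt n}\sum_i v_S^{\mathrm T}\Sigma_{SS}^{-1}\mathbf X_{iS}^{\mathrm T}\operatorname{diag}\{h^{[K]\prime}(\mathbf X_i\delta_0)\}\,W\{\mathbf Y_i-h^{[K]}(\mathbf X_i\delta_0)\}+o_p(1), \tag{3}$$

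*where the sum is over the second group.*

The summands in (3) have mean zero and bounded fourth moments. The standardized sum is therefore asymptotically normal whenever its variance stays away from zero.

The usual one-step argument needs a preliminary error of order $o(n^{-1/4})$ to control the linearization. Here consistency of $\hat\delta^{(1)}$ suffices, at any rate, because the linearization has no population bias. There is no smoothing bias either, although $K$ is fixed.

## 5 | NUMERICAL EXAMPLE

The following calculation is exact. Take three visits and two independent standard normal covariates. The first is constant within a subject, and the second is drawn afresh at each visit. Let

$$\delta_0=(1,1)^{\mathrm T}/\sqrt2,\qquad h(u)=5u^2+4u.$$

Under working independence, one iteration recovers $\delta_0$ from every start not orthogonal to it.

Now use the exchangeable working correlation with $\rho=1/2$. Then $\omega=2/3$ and $\Gamma=\operatorname{diag}(1,0)$. For $\delta\propto(1,t)^{\mathrm T}$, the explained variation defined in (A.4) below is

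$$F=\frac{8(t+1/3)^2}{t^2+1/3}+\frac{25\{(1+t)^2-2/3\}^2}{2\{(1+t^2)^2-2/3\}}=\frac{13}3-\frac75(t+1)^2+O(|t+1|^3).$$

Hence $\delta_*=(1,-1)^{\mathrm T}/\sqrt2$ is a false root. It is orthogonal to the truth, and its fitted curve is $g(u)=6-2u-u^2$.

At $\delta_*$, the second derivative of $F$ with respect to the angle is $-56/5$. In the basis $(\delta_*,\delta_0)$, the Gram matrix of Step 2, normalized as in Appendix A.3, is

$$G=\frac83\begin{pmatrix}4&-1\\-1&2\end{pmatrix},\qquad (G^{-1})_{22}=\frac3{14}.$$

By (A.6), the derivative of the iteration is $1-\frac{28}{5}\cdot\frac3{14}=-\frac15$. Near $\delta_*$, each iteration brings the algorithm about five times closer to the wrong direction.

## 6 | DISCUSSION

For normal covariates, the alternating algorithm is a global method when the working correlation is compatible with the design. Otherwise, the working correlation can determine which root the algorithm finds. Our results therefore support running the first iterations under working independence, and introducing a working correlation only after a consistent direction is available.

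The results have clear limits. They concern normal covariates, so they make no claim about the binding probabilities in the yeast data. Theorems 2 to 4 use polynomial fits rather than splines with interior knots. Theorem 3 gives a false local minimizer for every $\delta_0$ that is not an eigenvector, but it proves attraction only near sums of two eigenvectors. Whether every other such $\delta_0$ admits an attracting false root for some link remains open.

## APPENDIX

For a function on $\mathbb R$, $\|\cdot\|$ denotes the norm in $L^2$ of the standard normal law. We write $U_j=X_j^{\mathrm T}\delta$ and $\mathbf U=\mathbf X\delta$. The symbol $ug'$ denotes the function $u\mapsto ug'(u)$.

### A.1 | Proof of Theorem 1

If $W$ is diagonal, every expectation in the population iteration involves one visit at a time. In that case we may calculate as if the visits were independent. So assume separability, and define

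$$[\varphi,\psi]=\sum_{j,l}W_{jl}E\{\varphi(U_j)\psi(U_l)\},\qquad \{\varphi,\psi\}=\sum_{j,l}W_{jl}c_{jl}E\{\varphi(U_j)\psi(U_l)\}.$$

Both $[\varphi,\varphi]$ and $\{\varphi,\varphi\}$ lie between $m\lambda_{\min}(W)\|\varphi\|^2$ and $m\lambda_{\max}(W)\|\varphi\|^2$. For the second, write it as $E\|\operatorname{diag}\{\varphi(\mathbf U)\}\xi\|_W^2$, where $\xi$ is an independent copy of $\mathbf U$.

Put $f=\sum_{r\le K}a^rh_rH_r$ and $\Sigma^\perp=\Sigma-\Sigma\delta\delta^{\mathrm T}\Sigma$.

**Lemma 1.** *Assume (A1) and (A2). Step 1 returns $f$. Suppose that $a\ne0$ and that Step 2 is run with an arbitrary nonconstant $g\in\mathcal P_K$. Its Gram matrix and its solution are*

$$G(g)=\{g',g'\}\Sigma^\perp+[ug',ug']\,\Sigma\delta\delta^{\mathrm T}\Sigma,\qquad \theta(g)=\tau\,\delta_0/a+(\alpha-\tau)\delta, \tag{A.1}$$

*where*

$$\tau=\frac{\{g',f'\}}{\{g',g'\}},\qquad \alpha=1+\frac{[ug',f-g]}{[ug',ug']}.$$

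*For $K=\infty$ and $|a|<1$, the same holds for every nonconstant absolutely continuous $g$ with $g$, $g'$, and $ug'$ square integrable.*

*Proof.* By (1), we may replace $\mathbf Y$ by $h(\mathbf X\delta_0)$ in the normal equations. For finite $K$, all regressors are polynomials in $\mathbf X$ of degree at most $K$. Such polynomials are orthogonal to $H_r(X_l^{\mathrm T}\delta_0)$ for $r>K$. So we may also replace $h$ by $h^{[K]}$.

Write $X_j=\Sigma\delta\,U_j+X_j^\perp$. By separability, $(X_1^\perp,\dots,X_m^\perp)$ is independent of $\mathbf U$, and $\operatorname{Cov}(X_j^\perp,X_l^\perp)=c_{jl}\Sigma^\perp$. Also, $X_l^{\mathrm T}\delta_0=aU_l+X_l^{\perp\mathrm T}\delta_0$. Mehler's formula gives

$$E\{h^{[K]}(X_l^{\mathrm T}\delta_0)\mid\mathbf U\}=f(U_l). \tag{A.2}$$

Hence Step 1 returns $f$.

Differentiating $f(u)=Eh^{[K]}(au+X_l^{\perp\mathrm T}\delta_0)$ gives $E\{h^{[K]\prime}(X_l^{\mathrm T}\delta_0)\mid\mathbf U\}=f'(U_l)/a$. Gaussian integration by parts then yields

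$$E\{X_j^\perp h^{[K]}(X_l^{\mathrm T}\delta_0)\mid\mathbf U\}=c_{jl}f'(U_l)\,\Sigma^\perp\delta_0/a. \tag{A.3}$$

For $K=\infty$ and $|a|<1$, the maps from $h$ to $f$, $f'$, and $uf'$ are bounded in $L^2$. So (A.2) and (A.3) pass to the limit.

The Gram matrix is $\sum_{j,l}W_{jl}E\{g'(U_j)g'(U_l)X_jX_l^{\mathrm T}\}$. By the independence above, this equals the matrix $G(g)$ in (A.1), which is positive definite. By (A.2) and (A.3), the normal equations are

$$G(g)(\theta-\delta)=\{g',f'\}\,\Sigma^\perp\delta_0/a+[ug',f-g]\,\Sigma\delta.$$

Finally, $G(g)(\delta_0/a-\delta)=\{g',g'\}\Sigma^\perp\delta_0/a$ and $G(g)\delta=[ug',ug']\Sigma\delta$. Thus $\theta-\delta=\tau(\delta_0/a-\delta)+(\alpha-1)\delta$, which is (A.1). ∎

Under the assumptions of Theorem 1, $f$ is nonconstant. Taking $g=f$ gives $\alpha=\tau=1$ and proves the theorem. ∎

### A.2 | Proof of Theorem 2

The two parts of the proof are moment versions of characterizations due to Eaton (1986) and Kelker (1970). Take $\Sigma=I$. Fix orthonormal vectors $\delta,e$, and put $U=\delta^{\mathrm T}X$ and $V=e^{\mathrm T}X$. Let $\Pi_K$ be the $L^2$ projection onto polynomials in $U$ of degree at most $K$.

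First use the linear link, with $\delta_0\propto\delta+te$. Rescaling the response does not change $T$, so its mean may be taken to be $U+tV$. Step 1 gives $g(u)=u+t\pi(u)$, where $\pi(U)=\Pi_KV$. As $t\to0$,

$$T(\delta)=\delta+tE[X\{V-\pi(U)\}]+O(t^2).$$

The component along $\delta$ is $1+O(t^2)$, and the component along $e$ is $t\{1-E\pi(U)^2\}+O(t^2)$. Exactness forces $\pi=0$.

Since $K$ is arbitrary, $E(VU^r)=0$ for every $r$ and all orthonormal $\delta,e$. Hence $E(\delta^{\mathrm T}X)^{r+1}$ has zero tangential gradient and is constant on the unit sphere. All moments of $X$ are therefore invariant under orthogonal maps. Differentiating $E(U\cos x+V\sin x)^{r+2}$ twice at $x=0$ gives

$$EU^{r+2}=(r+1)E(U^rV^2).$$

Now use the quadratic link, with $\delta_0=a\delta+\sqrt{1-a^2}\,e$. Define $\eta$ by $\eta(U)=\Pi_KV^2$. Step 1 gives $g(u)=a^2u^2+(1-a^2)\eta(u)$. Suppose that $\eta$ is nonconstant, so that $g$ is nonconstant for small $a$. The residual of Step 1 is orthogonal to $Ug'(U)$. Together with the invariance of moments, this gives

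$$T(\delta)=\delta+\frac{2a\sqrt{1-a^2}\,E\{g'(U)UV^2\}}{E\{g'(U)^2V^2\}}\,e.$$

Exactness requires $2a^2E\{g'(U)UV^2\}=E\{g'(U)^2V^2\}$. Letting $a\to0$ yields $E\{\eta'(U)^2V^2\}=0$. This is impossible, because $X$ has a density.

So $\eta\equiv1$ for every $K$, and $E(U^rV^2)=EU^r$ for every $r$. It follows that $EU^{r+2}=(r+1)EU^r$. Every projection of $X$ has the moments of a normal distribution, and so $X$ is normal. ∎

### A.3 | Proof of Theorem 3

Change coordinates so that $\Sigma=I$, and let $D$ be the transformed $\Gamma$. When $\omega>0$, $D$ is a cross-covariance matrix, so $\|D\|\le1$. Scale $W$ to have trace one. For functions of one covariate vector, (A3) gives

$$\langle\xi,\zeta\rangle:=\sum_{j,l}W_{jl}E\{\xi(X_j)\zeta(X_l)\}=E\{\xi(X)\zeta(X)\}-\omega E\{\xi(X)\zeta(X')\},$$

where $X,X'$ are standard normal with cross-covariance $D$. The iteration is therefore that of a two-visit design with working correlation $\omega$. Part (i) follows from Theorem 1.

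Assume from now on that $\omega>0$. For a unit vector $\delta$, put

$$a=\delta^{\mathrm T}\delta_0,\qquad b=\delta^{\mathrm T}D\delta_0,\qquad d=\delta^{\mathrm T}D\delta.$$

Hermite polynomials of different degrees are orthogonal for $\langle\cdot,\cdot\rangle$. The fitted curve therefore has coefficients $g_r=h_r(a^r-\omega b^r)/(1-\omega d^r)$. The minimum in Step 1 is a constant minus

$$F(\delta)=\sum_{r=1}^Kh_r^2F_r(\delta),\qquad F_r(\delta)=\frac{(a^r-\omega b^r)^2}{\|\delta\|^{2r}-\omega d^r}. \tag{A.4}$$

This formula is homogeneous of degree zero and also holds off the unit sphere. Differentiating the minimum shows that $\nabla F/2$ is the score of Step 2 at $\theta=\delta$. Hence

$$T(\delta)=\delta+\tfrac12G^{-1}\nabla F(\delta), \tag{A.5}$$

where $G$ is the Gram matrix of Step 2. It is positive definite when $g$ is nonconstant. Thus the false roots are the critical points of $F$, other than $\pm\delta_0$, at which $g$ is nonconstant.

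*Proof of (iii).* Suppose that $D\delta_0=c\delta_0$. Write $\delta=a\delta_0+\sqrt{1-a^2}\,e$, with $e$ a unit vector orthogonal to $\delta_0$. Put $t=a^2$ and $\mu=e^{\mathrm T}De$. Then $b=ca$ and $d=ct+\mu(1-t)$. Holding $e$ fixed,

$$\frac{\partial F_r}{\partial t}=(1-\omega c^r)^2\,\frac{rt^{r-1}(1-\omega\mu d^{r-1})}{(1-\omega d^r)^2}>0\qquad(0<t<1).$$

At $t=0$ the fitted curve is constant. So there is no false root.

Suppose instead that $\delta_0$ is not an eigenvector. Then $O=\{\delta:\|\delta\|=1,\ a^2<\omega b^2\}$ is open and nonempty, and its closure excludes $\pm\delta_0$. For $h(u)=u^2$, the function $F=2F_2$ is positive on $O$ and zero on its boundary. Its maximum over the closure of $O$ is attained in $O$, where $g_2<0$. This point is the required false root.

*Proof of (ii).* Let $E$ be the plane spanned by the two eigenvectors. It is invariant under $D$. Parametrize the directions in $E$ by an angle $x$ modulo $\pi$, and let primes on $F$ and $F_r$ denote derivatives in $x$. We use links $h=\sqrt t\,H_1+H_2$ with $t>0$, so that $F=tF_1+F_2$.

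We first compute the Jacobian of the iteration. Let $\delta_*\in E\cap O$ satisfy $F'=0$. The reflection that fixes $E$ and negates $E^\perp$ commutes with $D$ and fixes $\delta_0$. Hence $\nabla F(\delta_*)=0$, and both $G$ and $\nabla^2F$ are block diagonal with respect to $E\oplus E^\perp$.

For $z\in E^\perp$, expanding the denominator in (A.4) gives

$$\tfrac12z^{\mathrm T}\nabla^2F\,z=-\sum_r rg_r^2\,z^{\mathrm T}(I-\omega d^{r-1}D)z.$$

The pair $(z^{\mathrm T}X,z^{\mathrm T}X')$ is independent of $(\delta_*^{\mathrm T}X,\delta_*^{\mathrm T}X')$. Therefore

$$z^{\mathrm T}Gz=\sum_r rg_r^2\,z^{\mathrm T}(I-\omega d^{r-1}D)z.$$

By (A.5), the Jacobian of $T$ vanishes on $E^\perp$. The only remaining eigenvalue of the rescaled iteration is

$$1+\tfrac12(e^{\mathrm T}G^{-1}e)F'', \tag{A.6}$$

where $e\in E$ is a unit vector orthogonal to $\delta_*$. It now suffices to find a critical point at which $F''$ is negative and close to zero, with $G$ bounded away from singularity.

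The directions in $E\cap O$ form an open interval $J$. The function $F_2$ is positive on $J$, and $F_2=F_2'=0$ at its endpoints. Up to a constant factor, $F_1$ is the squared cosine between $\delta$ and $\delta_0$ in the inner product given by $I-\omega D$. It has only two critical directions. One is $\delta_0$, which lies outside the closure of $J$. The other is its zero $x_1$, where $F_1''>0$. At $x_1$ we have $a=\omega b$ and $b\ne0$, so $x_1\in J$. There are two cases.

*Case 1: $F_2'(x_1)=0$ and $F_2''(x_1)<0$.* Then $x_1$ is critical for every $t$. Choose $t$ slightly below $-F_2''(x_1)/F_1''(x_1)$.

*Case 2: otherwise.* Orient the angle so that $F_2'(x_1)\ge0$, and let $x_2$ be the right endpoint of $J$. On $(x_1,x_2]$ we have $F_1'>0$, so $\chi=-F_2'/F_1'$ is analytic there. It satisfies

$$\limsup_{x\downarrow x_1}\chi(x)\le0,\qquad \chi(x_2)=0.$$

Also, $\chi$ is positive somewhere, since $F_2(x_1)>0=F_2(x_2)$. So $\chi$ has a positive interior maximum at some $\bar x$. By analyticity, $\chi'>0$ immediately to the left of $\bar x$. Choose $x$ there and set $t=\chi(x)>0$. Then

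$$F'(x)=0,\qquad F''(x)=-F_1'(x)\chi'(x)<0,$$

and $F''(x)\to0$ as $x\uparrow\bar x$.

In both cases the limiting direction lies in $J$, where $g_2<0$. Thus $G$ has a positive definite limit, and (A.6) can be made to lie in $(0,1)$. The root is attracting and its fitted curve is strictly concave. The iteration is smooth in $(\delta,\delta_0,h_1,\dots,h_K)$ near this point, so persistence follows from the implicit function theorem. ∎

### A.4 | Proof of Theorem 4

Put $\epsilon=\sqrt{\ell/n}$. We use the following inequality of Pinelis (1994, Theorem 4.1). For independent centered variables $\xi_i$ and $q\ge2$,

$$\Big\|\sum_i\xi_i\Big\|_q\le C\Big\{\sqrt q\,\Big(\sum_iE\xi_i^2\Big)^{1/2}+q\,\big\|\max_i|\xi_i|\big\|_q\Big\}.$$

Suppose that the variables are identically distributed and $\|\xi_i\|_q\le Cq^{A+K}$. Taking $q=5\ell$ and using (A5), their average is at most $C\epsilon$ in absolute value with probability at least $1-e^{-5\ell}$.

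Consider monomials in the $U_j$, the $X_j^{\mathrm T}\delta_0$, and at most two individual covariate entries. Apply the bound to each such monomial of degree at most $2K$, and to each $Y_l$ times such a monomial of degree at most $K$. A union bound covers any $p$ nonrandom starts. We work on the resulting event, on which all these sample averages are within $C\epsilon$ of their expectations.

*Proof of (i).* The normal equations of Step 1 give $\|\hat g-f\|\le C\epsilon$. Put $\gamma=\|f'\|$. Then

$$\gamma^2=\sum_{r=k}^Kra^{2r}h_r^2\asymp a^{2k},\qquad \gamma\le C|a|.$$

By assumption, $\epsilon=o(\gamma)$. Equivalence of norms on $\mathcal P_K$ gives

$$\hat\gamma\asymp\|\hat g'\|\asymp\|u\hat g'\|\asymp\gamma.$$

Apply Lemma 1 with $g=\hat g$ held fixed. It gives $|\alpha-1|+|\tau-1|\le C\epsilon/\gamma$, and the eigenvalues of $G(\hat g)$ are of order $\gamma^2$.

Set $\theta^*=\tau\delta_0/a$, which is supported on $S$. By (A.1), the population score at $\theta^*$ is

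$$\Psi=G(\hat g)\{\theta(\hat g)-\theta^*\}=(\alpha-\tau)[u\hat g',u\hat g']\,\Sigma\delta. \tag{A.7}$$

Hence $\|\Psi\|_\infty\le C\gamma\epsilon$. The sample score is

$$\hat\Psi=\frac1n\sum_i\mathbf X_i^{\mathrm T}\operatorname{diag}\{\hat g'(\mathbf U_i)\}\,W\Big[\mathbf Y_i-\hat g(\mathbf U_i)+\operatorname{diag}\{\hat g'(\mathbf U_i)\}\Big(\mathbf U_i-\frac\tau a\mathbf X_i\delta_0\Big)\Big].$$

Each entry combines a bounded number of the controlled averages. Their coefficients are $O(\gamma+\gamma^2/|a|)=O(\gamma)$. Thus $\|\hat\Psi\|_\infty\le C\gamma\epsilon\le\lambda/2$ when $A_0$ is large enough. Similarly, the sample Gram matrix $\hat G$ differs from $G(\hat g)$ by at most $C\gamma^2\epsilon$ in each entry.

We now use the usual lasso argument (Bickel et al., 2009). Let $z$ be the solution minus $\theta^*$. Comparing objective values gives

$$\|z\|_1\le4\sqrt s\,\|z\|,\qquad z^{\mathrm T}\hat Gz\le3\lambda\sqrt s\,\|z\|.$$

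Since $s\epsilon\to0$, we also have $z^{\mathrm T}\hat Gz\ge c\gamma^2\|z\|^2$ for a constant $c>0$. Hence $\|z\|\le C\sqrt s\,\epsilon/\gamma$. Dividing by $\|\theta^*\|\asymp1/|a|$ proves (i).

*Proof of (ii).* Let $a_\nu$, $\gamma_\nu$, and $\hat g_\nu$ correspond to the start at coordinate $\nu$. Since

$$1=\delta_0^{\mathrm T}\Sigma\delta_0\le\|\delta_0\|_1\|\Sigma\delta_0\|_\infty,$$

we have $\max_\nu|a_\nu|\ge cs^{-1/2}$.

The reduction in the mean weighted residual sum of squares, relative to a constant fit, is of order $\|\hat g_\nu'\|^2$, uniformly in $\nu$. Moreover, $\big|\|\hat g_\nu'\|-\gamma_\nu\big|\le C\epsilon$. The selected coordinate $\hat\nu$ therefore satisfies

$$\gamma_{\hat\nu}\ge cs^{-k/2}-C\epsilon.$$

Since $s^k\ell=o(n)$, this implies $|a_{\hat\nu}|\ge c's^{-1/2}$. The proof of (i) holds simultaneously for all such coordinate starts, which gives the bound on $\hat\delta^{(1)}$.

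Now condition on the first group. The second start is then nonrandom and has $|a|\to1$. Applying (i) again gives the bound on $\hat\theta$.

*Proof of (iii).* Continue to condition on the first group, and change the sign of the start so that $a\to1$. Passing from unit length to unit variance changes $\theta$ and $\lambda'$ only by bounded factors. We have $\gamma\asymp1$, $\tau\to1$, and $\|\hat\theta-\theta^*\|\le C\sqrt s\,\epsilon$. The SCAD weights consequently vanish on $S$ and equal $\lambda'$ elsewhere.

Let $\tilde\theta$ be the unpenalized solution restricted to $S$. The bounds on $\hat\Psi$ and $\hat G$ give

$$\|\tilde\theta-\theta^*\|\le C\sqrt s\,\epsilon,\qquad \|\hat\Psi-\hat G(\tilde\theta-\theta^*)\|_\infty\le C\sqrt s\,\epsilon\ll\lambda'.$$

Thus $\tilde\theta$ satisfies the optimality conditions, strictly outside $S$. Since $\hat G_{SS}$ is positive definite, it is the unique solution. All its entries in $S$ are nonzero, which proves the selection claim.

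To prove (3), put

$$w=G(f)_{SS}^{-1}v_S,\qquad w_0=\kappa^{-1}\Sigma_{SS}^{-1}v_S,$$

both extended by zeros outside $S$. Then $w_0^{\mathrm T}\Sigma\delta_0=0$. By (A.1) and $\|\delta-\delta_0\|\to0$, we have $\|w-w_0\|\to0$.

Include the variables $w^{\mathrm T}X_j$ in the concentration event. This gives $\|\{\hat G-G(f)\}w\|_\infty\le C\epsilon$. Since $v^{\mathrm T}\theta^*=0$ and $\|\tilde\theta-\theta^*\|_1\le Cs\epsilon$,

$$v^{\mathrm T}\tilde\theta=w^{\mathrm T}G(f)(\tilde\theta-\theta^*)=w^{\mathrm T}\hat\Psi+O_p(s\epsilon^2)=w^{\mathrm T}\hat\Psi+o_p(n^{-1/2}).$$

For a single start, $\|\hat g-f\|=O_p(n^{-1/2})$, so $\alpha-\tau=O_p(n^{-1/2})$. Also, $w^{\mathrm T}\Sigma\delta\to0$. By (A.7), $w^{\mathrm T}\Psi=o_p(n^{-1/2})$.

The remaining term $w^{\mathrm T}(\hat\Psi-\Psi)$ is a combination of a bounded number of centered averages, each $O_p(n^{-1/2})$. Their coefficients converge to the values obtained with $\hat g=h^{[K]}$ and $\tau=a=1$. Replacing $(\delta,w)$ by $(\delta_0,w_0)$ changes each average by a centered term of variance $o(1/n)$. Therefore

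$$\sqrt n\,v^{\mathrm T}\tilde\theta=\frac1{\sqrt n}\sum_iw_0^{\mathrm T}\mathbf X_i^{\mathrm T}\operatorname{diag}\{h^{[K]\prime}(\mathbf X_i\delta_0)\}\,W\{\mathbf Y_i-h^{[K]}(\mathbf X_i\delta_0)\}+o_p(1).$$

The summands have mean zero by Lemma 1 at $\delta=\delta_0$. Dividing by $\|\tilde\theta\|=\|\delta_0\|+o_p(1)$ gives (3). ∎
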